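# Dichotomies for Approximating Graph Density Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Densest Π-Subgraph problem, the input is a graph with edge capacities, and the goal is a subgraph with property Π that has the largest capacity per node. The problem is polynomial if Π contains all graphs. It admits a PTAS if the members of Π decompose into bounded pieces with little overlap. We show that for two broad families of subgraph-closed properties there is no other way to obtain a PTAS.

First, let Π be defined by finitely many forbidden subgraphs and any set of forbidden topological minors, and suppose that Π does not contain all graphs. The problem admits a PTAS if Π excludes a minor, and is APX-hard otherwise. The hardness extends to every subgraph-closed property, other than that of all graphs, that contains for some fixed $p$ the $p$-subdivisions of all subcubic graphs.

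Second, let Π be any subgraph-closed property of bounded degree. Assuming randomized Gap-ETH, a PTAS exists if and only if Π is decomposable. This second dichotomy also holds with node weights.

## 1 Introduction

### 1.1 Density problems with a prescribed property

Graphs are simple unless called multigraphs. A property Π is a class of graphs closed under isomorphism. It is *monotone* if it is closed under taking subgraphs, and *proper* if some graph is not in it. Each fixed Π defines the following problem.

**Densest Π-Subgraph:**
*Instance:* A graph $G$ with rational edge capacities $c\ge 0$.
*Objective:* Maximize $\sigma(H)=c(E(H))/|V(H)|$ over the nonempty subgraphs $H\in\Pi$ of $G$.

In the *node-weighted* version the denominator is $w(V(H))$, for given weights $w>0$. For monotone Π some optimal solution is connected. Thus Densest Tree and Densest Path are the problems defined by forests and by disjoint unions of paths.

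Leibovich [15] treats two kinds of tractable properties. The property of all graphs is handled exactly by flows [11]. Paths and trees are handled by cutting an optimal solution into small pieces. We call Π *decomposable* if for every $\varepsilon>0$ there is $k$ such that the edges of every $H\in\Pi$ can be partitioned into subgraphs $H_i$ with

$$|V(H_i)|\le k \qquad\text{and}\qquad \sum_i |V(H_i)|\le(1+\varepsilon)|V(H)| .$$

We ask whether any other monotone property admits an approximation scheme. We also address the question left open in [15], of a general method for node weights.

By a *PTAS* we mean a polynomial time $(1-\varepsilon)$-approximation algorithm for each fixed $\varepsilon>0$. By *APX-hard* we mean that achieving ratio $1-\varepsilon$ is NP-hard for some $\varepsilon>0$.

### 1.2 This paper

**Theorem 1.1** *Let Π be a proper property defined by finitely many forbidden subgraphs and an arbitrary set of forbidden topological minors. If some graph is a minor of no member of Π, then Π is decomposable and* Densest Π-Subgraph *admits a PTAS. Otherwise the problem is APX-hard.*

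The hardness follows from a more general statement. A graph is *subcubic* if its degrees are at most 3. Its *$p$-subdivision* is obtained by replacing each edge with a path of $p$ edges.

**Theorem 1.2** *Let Π be a proper monotone property that contains, for some fixed $p$, the $p$-subdivision of every subcubic graph. Then* Densest Π-Subgraph *is APX-hard.*

Examples are bipartite graphs, $r$-colorable graphs for $r\ge3$, triangle-free graphs, subcubic graphs, and unions of two forests. In the last two cases a subgraph of maximum *capacity* can be found in polynomial time. Planar graphs behave in the opposite way: maximizing capacity is APX-hard [4], while maximizing density admits a PTAS.

For bounded degree we need no assumption on how Π is described. For instance, Π may consist of the subgraphs of an arbitrarily sparse sequence of cubic graphs.

**Theorem 1.3** *Let Π be a monotone property of bounded maximum degree. If Π is decomposable, then* Densest Π-Subgraph *admits a PTAS, even with node weights. Otherwise, assuming randomized Gap-ETH, it admits no PTAS, even without node weights.*

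The algorithms follow quickly from known decomposition theorems, and the main contribution is the lower bounds. The theorems do not cover every monotone property; Section 5 describes what remains.

### 1.3 Some previous work

Lund and Yannakakis [16] proved hardness of approximation for maximum induced subgraphs with any nontrivial hereditary property. Alon, Shapira and Sudakov [2] classified the additive approximability of edge deletion for monotone properties. Such results do not transfer directly to density, where a small part of a hard instance may be as good as the whole. The division of finite sets of forbidden subgraphs used in Theorem 1.1 governs many problems in which the *input* is restricted; see Johnson et al. [12].

The work closest to Theorem 1.3 is that of Romero, Wrochna and Živný [23]. They obtain approximation schemes for constraint satisfaction from structural decompositions, and conjecture that such structure is necessary. Our algorithm for node weights uses one of their structural theorems. For the lower bound, density problems present an additional obstacle: a subgraph may use many labels of one variable.

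Several of our tools have earlier sources.

- Blow-ups are used in [2] for properties containing all bipartite graphs. The gap between bipartite and triangle-free subgraphs is studied by Nakajima and Živný [19].
- The arcs in Section 3.1 act as implications, as in Picard's closure problem [21].
- Lemma 3.2 uses Moshkovitz's composition with expanders [18].
- Lemma 4.1 adapts Kun's idea of obtaining large girth from random walks [14]. We also need the walks to be disjoint.
- Lemma 4.3 distributes clauses at random, following Dinur and Manurangsi [7]. Its analysis counts components, in the spirit of the sampling lemma of Karger, Klein and Tarjan [13].

## 2 Approximation schemes

If Π is monotone and decomposable, then some piece of an optimal solution has density at least $\mathsf{opt}/(1+\varepsilon)$. Trying all subgraphs with at most $k$ nodes therefore gives a PTAS [15, Lemma 3.1]. For each $\varepsilon$ the algorithm needs only the finite list of members of Π with at most $k$ nodes.

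**Excluded minors:** If Π excludes a minor, then every $n$-node subgraph of a member has a balanced separator with $O(\sqrt n)$ nodes [1]. Split recursively, placing the separator in both parts, until each part has at most $k$ nodes. The parts then have $n+O(n/\sqrt k)$ nodes in total [10]. Hence Π is decomposable, which proves the first part of Theorem 1.1.

**Bounded degree:** A property is *hyperfinite* if for every $\varepsilon>0$ there is $k$ such that every member $H$ can be broken into components of at most $k$ nodes by deleting at most $\varepsilon|V(H)|$ edges.

For monotone properties of bounded degree this is equivalent to decomposability. In one direction, take as pieces the components and the single deleted edges. In the other, discard isolated nodes and delete all edges at the nodes that lie in more than one piece. There are at most $\varepsilon|V(H)|$ such nodes.

**Theorem 2.1 ([23])** *Let Π be monotone, hyperfinite and of bounded degree. For every $\varepsilon>0$ there is $k$ with the following property. Each $H\in\Pi$ has a random node set $Z$ such that $\Pr[v\in Z]\le\varepsilon$ for all $v$, and the components of $H-Z$ always have at most $k$ nodes.*

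Apply this to an optimal node-weighted solution $H$. For some outcome, $H-Z$ keeps a $1-2\varepsilon$ fraction of the capacity, and its weight is at most that of $H$. One of its components has density at least $(1-2\varepsilon)\,\mathsf{opt}$. Enumeration now proves the first part of Theorem 1.3.

## 3 APX-hardness

### 3.1 General framework

A *constraint system* consists of a loopless multigraph $X$ with $n$ nodes, a label set $\Sigma_a$ for each node $a$, and a set of satisfying label pairs for each edge. It is *satisfiable* if some labeling satisfies all edges. It is *$d$-sparse* if for every $A\subseteq V(X)$, every labeling of $A$ satisfies at most $d|A|$ edges of $X[A]$.

We encode a system by a graph $G$. Its nodes are partitioned into a *base* $B$ and *gadgets* $T(a,i)$, for $a\in V(X)$ and $i\in\Sigma_a$. Its edges are of three types.

- *Base edges* form a forest on $B$.
- *Arcs* are edges with a designated direction. Each gadget node is the tail of at least one and at most $t$ arcs, whose heads lie in the same gadget or in $B$. There are no other arcs.
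- *Links* join gadgets. For each edge $ab$ of $X$ and each pair $(i,j)$ satisfying it, one link joins $T(a,i)$ to $T(b,j)$.

Each gadget has a *root*, which is reachable along arcs from each node of the gadget that meets a link. The *anchor* of the gadget is the set of arcs reachable from its root.

**Definition 3.1** *Such a graph $G$ is a* Π-realization *with parameters $(t,L,\kappa,m)$ if:*

1. *For every satisfying labeling, the base and the gadgets of the chosen labels induce a member of Π with at most $mn$ nodes.*
2. *Every subgraph $H\in\Pi$ of $G$ has at most $\kappa$ links at each gadget, and contains the anchors of at most $L$ gadgets $T(a,\cdot)$ for each $a$.*

**Lemma 3.1** *Let $G$ be a Π-realization, let $d\ge1$, and put $\rho=L^2d$ and $\eta=1/(2t\kappa+2\rho)$. Suppose that $|E(X)|\ge(\rho+1)n$ and that the base forest has at most $\eta n/2$ components. Then capacities can be assigned in polynomial time so that:*

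- *if the system is satisfiable, then $\mathsf{opt}\ge1+\eta/(2m)$;*
- *if the system is $d$-sparse, then $\mathsf{opt}\le1$.*

**Proof:** Base edges get capacity 1 and links get capacity $\eta$. The arcs leaving a gadget node share equally a total capacity of 1, or of $1-\rho\eta$ if the node is a root. Since $\rho\eta\le1/2$, each arc has capacity at least $1/(2t)\ge\kappa\eta$.

Call $c(E(H))-|V(H)|$ the *surplus* of $H$. It is the sum of three contributions:

- the base contributes minus the number of components of the base forest of $H$;
- each gadget node of $H$ contributes the capacity of its outgoing arcs in $H$ minus 1, which is never positive;
- each link contributes $\eta$.

A satisfying labeling gives a member of Π with at most $mn$ nodes and surplus at least

$$-\eta n/2-\rho\eta n+\eta|E(X)|\ge\eta n/2 .$$

Now suppose that the system is $d$-sparse, and let $H\in\Pi$ be a subgraph of $G$. Call a gadget *broken* if one of its nodes is in $H$ but an arc leaving that node is not. This node contributes at most $-\kappa\eta$, which cancels all links at the gadget.

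Call a gadget *active* if it is not broken and meets a link of $H$. Following arcs shows that $H$ contains its root and its anchor. So each active gadget contributes at most $-\rho\eta$, and each $a$ has at most $L$ active gadgets.

Let $A$ be the set of nodes of $X$ with an active gadget, and label each of them by a uniformly random active gadget. Each link between active gadgets has both its labels chosen with probability at least $1/L^2$. By $d$-sparsity there are at most $L^2d|A|=\rho|A|$ such links. The active roots cancel them, so the surplus is at most 0. □

**Lemma 3.2** *For every integer $C\ge1$ there are constants $K,R$ and $d\ge1$, with $K\ge2Cd$, such that it is NP-hard to distinguish satisfiable systems from $d$-sparse ones, when $X$ is $K$-regular and all label sets have size at most $R$.*

**Proof:** Put $\lambda=1/(2C)$. By the PCP theorem and parallel repetition [9, 22], it is NP-hard to distinguish satisfiable systems from those in which every labeling satisfies at most a $\lambda^2$ fraction of the edges. Here the graph is bipartite and biregular, and degrees and label sets have constant size.

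Replace each node by as many copies as its degree, and each edge by all edges between the copies of its ends. Choosing a random copy of each node shows that the best satisfied fraction is unchanged. The graph is now regular, with $N$ nodes on each side.

Place on each side an expander Γ of constant degree at least $1/\lambda$, with normalized second singular value at most $\lambda$. Powers of standard explicit expanders serve. A new label of a node proposes an old label along each of its Γ-edges. For each walk $a',a,b,b'$ consisting of a Γ-edge, an old edge and a Γ-edge, create a new edge $a'b'$. It is satisfied if the proposals for $a$ and $b$ satisfy the old edge.

Satisfiability is preserved. Conversely, let each node adopt the proposal along a random Γ-edge. The expected satisfied fraction of old edges equals the satisfied fraction of new edges. So in the negative case the latter is at most $\lambda^2$.

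The new multigraph is $K$-regular for a constant $K\ge1/\lambda$. Its normalized biadjacency matrix has second singular value at most $\lambda$. If $|A|\le\lambda N$, the expander mixing lemma bounds the number of edges inside $A$ by

$$K\left(\frac{|A|^2}{4N}+\frac{\lambda|A|}{2}\right)\le\lambda K|A| .$$

If $|A|>\lambda N$, then in the negative case at most $\lambda^2KN\le\lambda K|A|$ edges are satisfied. Take $d=\lambda K$. □

### 3.2 Properties that exclude a complete bipartite graph

**Lemma 3.3** *Theorem 1.2 holds if $K_{h,h}\notin\Pi$ for some $h$.*

**Proof:** We construct realizations of the systems of Lemma 3.2 with a connected base and constant parameters, where $L$ depends only on Π. Taking $C=L^2+1$ gives $|E(X)|\ge(L^2d+1)n$. Lemma 3.1 then applies for all large $n$ and gives a constant gap.

*Case 1: for some $s\ge3$, the $2p$-subdivision of $K_s$ is not in Π.* Put $L=\binom s2$. By adding labels that satisfy nothing, assume that $|\Sigma_a|\ge L$ for all $a$. The construction is as follows.

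1. For each $a$ and each $L$-element set $I\subseteq\Sigma_a$, create $s$ *hubs*. Assign the pairs of these hubs bijectively to the labels in $I$. The base is a subcubic tree of linear size whose leaves are all the hubs.
2. The gadget $T(a,i)$ starts as a directed path. It visits one *port* for each edge of $X$ at $a$, then the root, and then one node for each such set $I$ containing $i$.
3. The node for $I$ gets an arc to a new gadget node. The new node gets arcs to the two hubs that $I$ assigns to $i$.
4. Replace each base edge by a path of $p$ base edges, and each arc by a directed path of $p$ arcs.
5. For each edge $e$ of $X$ choose one end $a$. In each gadget of $a$, attach to the port of $e$ a directed path of $p-1$ arcs ending there, and regard its first node as the port. The links of $e$ join the ports of $e$.

The subgraph given by a satisfying labeling has one link at each port and at most one arc at each hub. It is the $p$-subdivision of a subcubic graph, so it belongs to Π. It has $O(n)$ nodes.

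The anchors of all gadgets $T(a,i)$ with $i\in I$ together contain the $2p$-subdivision of $K_s$. So no member of Π contains $L$ anchors of one node $a$. We may take $t=2$ and $\kappa=KR$.

*Case 2: Π contains the $q$-subdivision of every graph, where $q=2p$.* By monotonicity this is the remaining case. Put $L=t=h$.

The base consists of a center and, for each $a$, of $h$ paths with $2q-1$ edges starting at the center. Their far ends are the hubs of $a$. A gadget is a directed path through the ports to the root. Subdivide this path and extend its ports as in steps 4 and 5, with $q$ in place of $p$. Finally, give the root an unsubdivided arc to each hub of $a$.

In the subgraph given by a satisfying labeling, each root is joined to the center by $h$ paths of length $2q$. This subgraph is the $q$-subdivision of a simple graph, so it belongs to Π. It has $O(n)$ nodes. Any $h$ anchors of one node $a$ form $K_{h,h}$. Again we may take $\kappa=KR$. □

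### 3.3 Properties that contain all bipartite graphs

We use two known results.

- There are constants $0<\mu_0<\mu_1$ such that it is NP-hard to decide whether the maximum cut of an $n$-node cubic graph has at most $\mu_0n$ or at least $\mu_1n$ edges [3].
- For all $r,h$ and $\delta>0$ there is $Q$ with the following property [8]. Take $r+1$ disjoint node sets in a graph, each of size at least $Q$. If a $\delta$ fraction of their transversals are cliques, then the graph contains $K_{r+1}(h)$, the complete $(r+1)$-partite graph with parts of size $h$.

The second statement reduces to sets of equal size by averaging.

**Lemma 3.4** *If a proper monotone Π contains all bipartite graphs, then* Densest Π-Subgraph *is APX-hard.*

**Proof:** Let $r\ge2$ be the largest integer such that Π contains all $r$-colorable graphs. Then $K_{r+1}(h)\notin\Pi$ for some $h$.

*A node-weighted instance.* Given a cubic graph $Y$ with $n$ nodes, form $J$ by adding a clique $z_1,\dots,z_r$ joined to all of $Y$. The capacities are:

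- 1 on the edges of $Y$;
- 3 between $Y$ and $z_1,z_2$;
- 6 between $Y$ and $z_3,\dots,z_r$;
- $M=12n$ inside the clique.

The nodes of $Y$ have weight 2, and each $z_i$ has weight

$$W=\left\lceil \frac1r\left(\binom r2M+(6r-11+\mu_0)n\right)\right\rceil\ \ge\ \frac{(r-1)M}2\ \ge\ 6n .$$

Surplus in $J$ means capacity minus weight.

Suppose that $Y$ has a cut with at least $\mu_1n$ edges. Delete the uncut edges of $Y$, the edges from one side to $z_1$, and the edges from the other side to $z_2$. The result is $r$-colorable, has weight $O(n)$, and has surplus at least $(\mu_1-\mu_0)n-r$. For large $n$ its density is at least $1+\varepsilon$, where $\varepsilon>0$ depends only on $r$.

Suppose instead that all cuts have at most $\mu_0n$ edges. We claim that every $K_{r+1}$-free subgraph of $J$ has surplus at most 0.

- If it contains $j<r$ of the $z_i$, then its edges inside $Y$ are cancelled by the weights in $Y$. The rest contributes at most $\binom j2M+6jn-jW\le0$.
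- If it contains all $z_i$ but misses a clique edge, it loses $12n$. Each node of $Y$, with half of its edges in $Y$, contributes at most $(6r-6)+1.5-2\le(6r-11)+12$. The claim follows from the choice of $W$.
- If it contains the whole clique, then no node of $Y$ is adjacent to all $z_i$. Call a node *colored* if it misses only $z_1$ or only $z_2$. A colored node contributes $6r-11$, not counting edges of $Y$. Any other node contributes at most $6r-11$, counting all its edges in $Y$. Adjacent colored nodes miss different $z_i$, since otherwise they lie in a $K_{r+1}$. Hence at most $\mu_0n$ edges join colored nodes, and the claim follows.

*Removing the weights.* The graph $J$ has at most $2^{r+3}n$ copies of $K_{r+1}$. Choose $\delta$ with $6\cdot2^{r+3}\delta\le\varepsilon/2$, and let $Q$ be as above. Obtain $G$ by replacing each node $u$ of $J$ by a class of $Qw(u)$ nodes. Replace each edge $uv$ by all edges between the two classes, each with capacity $c(uv)/(Qw(u)w(v))$.

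In the positive case, the blow-up of the subgraph found above is $r$-colorable and has density at least $1+\varepsilon$. In the negative case, let $H\in\Pi$ be a subgraph of $G$ with $N$ nodes.

First let $N\le Qn$. Edges meeting the classes of the $z_i$ have capacity at most $1/(2Qn)$ each, and so at most $N/4$ in total. The other edges at any one node have total capacity at most $3/2$, and so at most $3N/4$ in total. Thus $\sigma(H)\le1$.

Now let $N>Qn$. Choose a random representative of each class. The representatives in $H$, with the edges of $H$ between them, define a subgraph $J'$ of $J$. The surplus of $H$ is $Q$ times the expected surplus of $J'$.

Since $H$ has no $K_{r+1}(h)$, each copy of $K_{r+1}$ lies in $J'$ with probability at most $\delta$. Each copy can be destroyed by deleting an edge of capacity at most 6. By the claim, the surplus of $H$ is at most $Q\cdot6\delta\cdot2^{r+3}n\le\varepsilon N/2$. Thus $\sigma(H)\le1+\varepsilon/2$. □

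Lemmas 3.3 and 3.4 prove Theorem 1.2.

**Proof of the second part of Theorem 1.1:** Suppose that Π excludes no minor. A subcubic minor is also a topological minor, so every forbidden topological minor has a node of degree at least 4.

A subcubic forest with at most one node of degree 3 per component is a subgraph of each of its subdivisions. Forbidding it would exclude a minor. Hence every forbidden subgraph has a cycle, a node of degree at least 4, or two nodes of degree 3 in one component.

If $p$ exceeds the number of nodes of every forbidden subgraph, then the $p$-subdivisions of all subcubic graphs belong to Π. Apply Theorem 1.2. □

## 4 Properties of bounded degree

Here we cannot choose the shape of the intended solution. We first extract a graph $X$ of large girth from a member of Π, and then construct hard constraint systems on any such $X$.

### 4.1 Minors of large girth

**Lemma 4.1** *Let Π be monotone, of maximum degree at most Δ, and not hyperfinite. For every sufficiently large integer $D$ and every $g\ge2$, there are $H\in\Pi$ and a graph $X_0$ such that:*

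1. *$X_0$ has girth greater than $g$, and all its degrees lie between $D$ and $D^{1.1}$.*
2. *$H$ has disjoint connected node sets $T_a$, $a\in V(X_0)$, of size at most $D^{1.1}$, with an edge between $T_a$ and $T_b$ whenever $ab\in E(X_0)$.*

**Proof:** Fix $\varepsilon\in(0,1)$ for which hyperfiniteness fails. Put $\beta=1-\varepsilon^2/(4\Delta^2)$ and $M=\lceil D^{1.05}\rceil$. Choose $\ell=O(\log D)$ with $\Delta M\beta^\ell\le1/M$, and put $k=\Delta^{g(\ell+\Delta M)+1}$.

*Expansion.* Take a member of Π that violates hyperfiniteness for $\varepsilon$ and $k$. Repeatedly remove a set $S$ of at most $k$ nodes that has fewer than $\varepsilon|S|$ edges to the remaining nodes. This cannot exhaust the graph. Let $H$ be a component of what remains, and let $N=|V(H)|$. Every set $S$ of at most $k$ nodes of $H$ has at least $\varepsilon|S|$ leaving edges. In particular $N>k$.

Let $P$ be the matrix of the random walk that crosses each incident edge with probability $1/(2\Delta)$, and otherwise stays. It is symmetric and doubly stochastic. For $f\ge0$ supported on at most $k$ nodes, summing over level sets and applying Cauchy–Schwarz gives

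$$\varepsilon\|f\|^2\le\sum_{uv\in E(H)}|f_u^2-f_v^2|\le\Big(2\Delta\|f\|^2\sum_{uv\in E(H)}(f_u-f_v)^2\Big)^{1/2}.$$

Hence $\langle f,Pf\rangle\le\beta\|f\|^2$. Since $P$ is nonnegative, each of its principal submatrices with at most $k$ rows has norm at most β.

*Sampling.* Partition $V(H)$ into connected *clusters* with between $M$ and $\Delta M$ nodes. To do so, root a spanning tree at a leaf and repeatedly cut off a minimal rooted subtree with at least $M$ nodes. Merge the remainder into an adjacent cluster.

Select each cluster with probability $\theta=1/(2\ell)$. Let each node launch an $\ell$-step random walk with probability $\pi=1/(2(\ell+1)^2)$. All choices are independent. A launched walk is *good* if its ends lie in selected clusters, it meets no other selected cluster, and it meets no other launched walk.

Given a walk, the first two conditions hold with probability at least $\theta^2/2$. The third holds independently with probability at least $1-\pi(\ell+1)^2=1/2$, because $P$ is doubly stochastic. Form a multigraph on the clusters with one edge for each good walk. Its expected number of edges is at least

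$$N\pi\theta^2/4\ \ge\ \frac{N}{32(\ell+1)^4}.$$

*Short cycles.* Let $J_{uv}=1$ if $u$ and $v$ lie in the same cluster, and $J_{uv}=0$ otherwise. A cycle of length $s$ uses $s$ distinct walks, each in one of two directions. Here loops and parallel pairs count as cycles of lengths 1 and 2. The expected number of such cycles is at most $(2\pi)^s\operatorname{tr}\big((P^\ell J)^s\big)$.

For $s\le g$, each diagonal entry involves only a ball of radius $g(\ell+\Delta M)$, which has at most $k$ nodes. Restricting both matrices to this ball bounds the entry by $(\beta^\ell\Delta M)^s\le M^{-s}$. So the expected number of cycles of length at most $g$ is at most $2N/M$.

Delete one edge from each such cycle. For large $D$, independently of $g$, we have $1/(32(\ell+1)^4)>(D+2)/M$. Hence in some outcome more than $DN/M$ edges remain, on at most $N/M$ clusters. Let $X_0$ be a subgraph of minimum degree at least $D$. Good walks are disjoint, so its degrees are at most $\Delta M\le D^{1.1}$.

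For each edge of $X_0$, its walk contains a path between its two clusters whose inner nodes lie in no selected cluster. Add these nodes to the cluster from which the walk was launched. The resulting sets $T_a$ are disjoint and connected, and have size at most $\Delta M(\ell+1)\le D^{1.1}$. □

### 4.2 Constraint systems on graphs of large girth

We use randomized Gap-ETH [6, 17], in its standard equivalent form with bounded occurrences.

**Gap-ETH:** There are constants $\delta_0,\varepsilon_0>0$ and $b$ for which no randomized algorithm solves the following problem in time $O(2^{\delta_0N})$. Given a 3-CNF formula with $N$ variables, each occurring in between 1 and $b$ clauses, decide whether it is satisfiable or *far*. A formula is far if every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

Given a graph $Y$ and a node set $S$, say that a node $v$ is *split* by $S$ if it has neighbors in two components of $Y[S\setminus\{v\}]$.

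**Lemma 4.2** *Let $Y$ have minimum degree at least $K$. Let $\phi(s)$ be the expected fraction of nodes split by a set that contains each node independently with probability $s$. Then $\int_0^1\phi(s)\,ds\le1/K$.*

**Proof:** Insert the nodes at independent uniform times in $[0,1]$. The integral is the expected fraction of nodes that are split by the set of earlier nodes. Inserting such a node decreases the number of components.

That number increases only when a node precedes all its neighbors, and then by one. Each node does so with probability at most $1/K$. There cannot be more decreases than increases. □

**Lemma 4.3** *Let $D\ge2$ be an integer, $d=\lceil D^{0.9}\rceil$ and $\gamma>0$. There is $g$ such that the following holds for each fixed graph $X$ of maximum degree at most $D^{1.1}$ and girth greater than $g$.*

*A randomized algorithm, running in time $2^{2\gamma N}\mathrm{poly}(N)$, maps formulas as above to systems on $X$ with at most $2^{\gamma N}$ labels per node. With probability $1-o(1)$, a satisfiable formula gives a satisfiable system, and a far formula gives a $d$-sparse system.*

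**Proof:** Let $\tau$ be a large multiple of 10, and put $g=2\tau$, $\alpha=D^{-0.7\tau}$ and $K=d^\tau$. We choose $\tau$ so that

$$2b\alpha\le\frac12,\qquad \frac7{\alpha K}\le\frac{\varepsilon_0}2,\qquad 2b\alpha+(\tau+1)D^{1.1\tau}(2b\alpha)^2\le\frac\gamma2 . \tag{1}$$

*The system.* For each clause $C$ independently, choose $s_C$ uniformly in $[\alpha,2\alpha]$. Let $S_C$ contain each node of $X$ independently with probability $s_C$. For a variable $x$, let $S_x$ be the union of the sets $S_C$ over the clauses containing $x$.

A node $a$ *holds* $x$ if $a\in S_x$, or if $a$ lies on a path of length $\tau$ with both ends in $S_x$. A label of $a$ is an assignment to the variables it holds that satisfies all clauses $C$ with $a\in S_C$. An edge is satisfied if its two labels agree on their common variables. A satisfying assignment of the formula gives a satisfying labeling.

At most $(\tau+1)D^{1.1\tau}$ paths of length $\tau$ pass through $a$. By (1), the expected number of variables held by $a$ is at most $\gamma N/2$. The indicator for one variable is independent of those for all but a bounded number of others. By Chebyshev's inequality, with probability $1-o(1)$ every node of the fixed graph $X$ holds at most $\gamma N$ variables. The algorithm aborts otherwise.

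*Bad pairs.* Fix a subgraph $X'$ of $X$ with minimum degree at least $d+1$. Let $Y$ be the graph on $V(X')$ that joins the ends of each path of length $\tau$ in $X'$. By the girth assumption, $Y$ has minimum degree at least $K$.

Call a pair $(v,C)$, with $v\in V(Y)$, *bad* if $v$ has no $Y$-neighbor in $S_C$, or if $v$ is split in $Y$ by $S_x\cap V(Y)$ for some variable $x$ of $C$. The first event has probability at most $(1-\alpha)^K\le1/(\alpha K)$.

For the second, note that given the numbers $s_C$, the set $S_x$ contains each node independently with probability $1-\prod_{C\ni x}(1-s_C)$. Fix all but one of these numbers. This probability is then uniform on an interval of length at least $\alpha(1-2b\alpha)\ge\alpha/2$. By Lemma 4.2, the expected fraction of nodes split by $S_x$ is at most $2/(\alpha K)$.

The expected fraction of bad pairs is therefore at most $7/(\alpha K)\le\varepsilon_0/2$. This fraction is an average over the clauses of terms in $[0,1]$, each independent of all but a bounded number of others. By Chebyshev's inequality it is below $\varepsilon_0$ with probability $1-o(1)$. Since $X$ is fixed, this holds for all $X'$ simultaneously.

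*Decoding.* Assume this event, and suppose that the system is not $d$-sparse. Some labeling of a set $A$ satisfies more than $d|A|$ edges. These edges contain a subgraph $X'$ of minimum degree at least $d+1$. Consider its graph $Y$.

If two nodes of $S_x$ are adjacent in $Y$, then all nodes on the path between them hold $x$, so the two give $x$ the same value. Thus the value of $x$ is constant on each component of $Y[S_x\cap V(Y)]$.

Choose a node $v$ that is bad for less than an $\varepsilon_0$ fraction of the clauses. Give each $x$ its value at some $Y$-neighbor of $v$ in $S_x$, or an arbitrary value if there is none.

If $(v,C)$ is not bad, then $v$ has a neighbor $u\in S_C$. For each variable $x$ of $C$, all neighbors of $v$ in $S_x$ agree with $u$ on $x$. The label of $u$ satisfies $C$, so our assignment does too. Hence the formula is not far. □

### 4.3 Proof of the second part of Theorem 1.3

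Let Π have maximum degree at most Δ and not be decomposable. By Section 2 it is not hyperfinite. Fix a large $D$, and put $d=\lceil D^{0.9}\rceil$. For $g\ge D^8$, take $H$ and $X_0$ from Lemma 4.1, and let $n_0=|V(X_0)|$.

*Choosing the base.* Color each node of $X_0$ red or blue uniformly at random. A node is *poor* if it has at most one red neighbor, which happens with probability at most $(D+1)2^{-D}$. The expected number of edges with two blue ends is at least $Dn_0/8$. So for some coloring,

$$\#\{\text{edges with two blue ends}\}-D^{10}\cdot\#\{\text{poor nodes}\}\ \ge\ Dn_0/9 .$$

In particular, at most $n_0/D^8$ nodes are poor. Let $X$ be induced by the blue nodes that are not poor, and let $n=|V(X)|$. Then $|E(X)|\ge Dn_0/9$, and the degree bound gives $n\ge n_0/D$.

A component of the red subgraph is either a tree, which contains a poor node, or has more than $g$ nodes. Thus there are at most $2n_0/D^8\le2n/D^7$ red components.

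*The realization.* Given a system on $X$, construct $G$ as follows.

1. The base is a maximal spanning forest of the subgraph of $H$ induced by the sets $T_a$ with $a$ red. It has at most $2n/D^7$ components.
2. For each $a\in V(X)$, fix an edge of $H$ from a node $r_a\in T_a$ to a base node $z_a$. Each gadget $T(a,i)$ is a copy of a spanning tree of $T_a$, directed toward its root $r_a$, with an arc from the root to $z_a$.
3. For each edge $ab$ of $X$, fix an edge of $H$ between $T_a$ and $T_b$. The links of $ab$ join the copies of its ends.

A satisfying labeling induces a copy of a subgraph of $H$, with at most $D^{1.1}n_0\le D^3n$ nodes. All anchors of $a$ are arcs into $z_a$, so a member of Π contains at most Δ of them. Thus $G$ is a Π-realization with

$$t=1,\qquad L=\Delta,\qquad \kappa=\lceil\Delta D^{1.1}\rceil,\qquad m=D^3 .$$

For large $D$ we have $\rho+1=\Delta^2d+1\le D/9$ and $\eta\ge D^{-2}$, so Lemma 3.1 applies. The optimum is at least $1+1/(2D^5)$ for satisfiable systems and at most 1 for $d$-sparse systems. This gap does not depend on $g$.

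*Running time.* A PTAS would distinguish the two cases in time polynomial in the size of $G$, with an exponent independent of $g$. Choose γ sufficiently small in terms of this exponent and $\delta_0$. Then choose $g\ge D^8$ large enough for Lemma 4.3.

The graphs $H$ and $X$ are now fixed and can be built into the algorithm. Lemma 4.3, followed by the construction above, distinguishes satisfiable from far formulas in time $O(2^{\delta_0N})$. This contradicts Gap-ETH. □

## 5 Conclusions

For the proper properties of Theorem 1.1, decomposition into small pieces is the only source of approximation schemes unless P = NP. Under randomized Gap-ETH the same holds for all monotone properties of bounded degree, with or without node weights.

It remains open whether every proper monotone property that is not decomposable lacks a PTAS. A monotone class that is somewhere dense contains the $p$-subdivisions of all graphs for some $p$ [20], so Theorem 1.2 settles those classes. The remaining properties are nowhere dense and have unbounded degree. With node weights, the classification of decomposable properties of unbounded degree is also left open here, as is the question whether the weaker hypothesis ETH [5] suffices for Theorem 1.3.
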